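# Certified Early Stopping for the Gaussian Process Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Cholesky Gaussian processes (Bartels et al., 2023a) bracket the log-marginal likelihood of $N$ points using only a subset. The bracket is known to hold only in expectation, for i.i.d. data, and under the assumption that more data never increase the prediction error. We first remove this assumption. We then construct bounds that hold with high probability, at all stages of the computation, for every dataset with bounded kernel and targets. They give a relative-error guarantee of the kind Bartels et al. left open. If replacing any fraction $\eta$ of the data moves the log-marginal likelihood by at most $\varepsilon N$, the bounds close to within $O(\varepsilon N)$ after about $(d+1/\varepsilon)/\eta$ points, where $d$ is the effective dimension. At fixed confidence, a lower bound matches this up to a doubly logarithmic factor.

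## 1 INTRODUCTION

Exact evaluation of a Gaussian process log-marginal likelihood takes cubic time, so it is attractive to stop after a subset of the data. The Adaptive Cholesky Gaussian Process (ACGP) of Bartels et al. (2023a) stops when a lower and an upper bound are close. Their main theorem says that these bounds hold in conditional expectation, provided the data are i.i.d. and the prediction error satisfies a monotonicity assumption. It neither controls the probability of a wrong answer nor says when the algorithm stops.

One observation shows what a stronger theorem has to overcome. Even with bounded targets and a squared exponential kernel, a single unread point can shift the log-marginal likelihood by a constant times $N$ (Section 4.1). A correct rule must therefore recognize from its subset whether the unread points could matter.

We answer three questions.

1. *Is the monotonicity assumption needed?* The upper bound of ACGP on the quadratic term is false without it. After a change to one term, at most doubling it, the bound needs no such assumption, and the new coefficient is optimal (Theorem 2).
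2. *Can the bounds hold with high probability?* We give new bounds that do, for any fixed bounded dataset, with neither independence nor monotonicity (Theorems 3 and 4).
3. *How many points are needed?* We determine the number, up to a doubly logarithmic factor, from the effective dimension and the sensitivity of the dataset to replacing points (Theorems 3 and 5). The algorithm needs to know neither.

## 2 BACKGROUND

### 2.1 Gaussian process regression

We measure targets in units of the noise level $\sigma$, and the kernel $k$ in units of $\sigma^2$. With $G_{ij}=k(x_i,x_j)$ and $K=I+G$,
$$-2\log p(y)=N\log(2\pi\sigma^2)+D+Q,\qquad D:=\log\det K,\qquad Q:=y^\top K^{-1}y .$$
We write $q:=Q/N$, and call $d:=\operatorname{tr}(GK^{-1})$ the effective dimension.

Choose vectors $\phi_i\in\ell_2$ with $\langle\phi_i,\phi_j\rangle=G_{ij}$. A point $(\phi,y)$ is *admissible* if $\|\phi\|^2\le\kappa$ and $|y|\le Y$, where $\kappa\ge1$ and $Y$ are known. A dataset is admissible if all its points are. The quadratic term is the value of a ridge regression problem:
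$$Q=\min_f\Big\{\|f\|^2+\sum_{i=1}^N\ell_i(f)\Big\},\qquad \ell_i(f):=(y_i-\langle f,\phi_i\rangle)^2. \tag{1}$$
For admissible data, $q\le Y^2$ and $\ell_i(f)\le b(f):=(Y+\sqrt\kappa\,\|f\|)^2$.

### 2.2 Background on the ACGP bounds

Let $\mathcal F_s$ be generated by the first $s$ points. Let $Q_s$ be their quadratic term and $k_s$ the posterior kernel given these points. Number the remaining $n:=N-s$ points from $1$. Denote their prediction errors by $e_j$, and put $v_j:=1+k_s(x_j,x_j)$. For i.i.d. data define
$$\mu:=\mathbb E\Big[\frac{e_1^2}{v_1}\,\Big|\,\mathcal F_s\Big],\qquad \rho:=\mathbb E\Big[\frac{e_1^2k_s(x_1,x_2)^2}{v_1}\,\Big|\,\mathcal F_s\Big],\qquad \rho^\sharp:=\mathbb E\Big[\frac{e_1^2k_s(x_1,x_2)^2}{v_1^2}\,\Big|\,\mathcal F_s\Big]\le\rho .$$
Theorem 2 of Bartels et al. (2023a) bounds $\mathbb E[D\mid\mathcal F_s]$ and $\mathbb E[Q\mid\mathcal F_s]$ from both sides. Its upper bound on the quadratic term amounts to
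$$\mathbb E[Q\mid\mathcal F_s]\le Q_s+n\Big(\mu+\frac{n-1}{2}\rho\Big). \tag{2}$$
Of the four bounds, only this one uses their Assumption 1, that certain weighted mean square errors do not grow with the training set.

### 2.3 Related work

Besides ACGP, the closest work is by Bartels et al. (2023b), who prove a high-probability guarantee for the log-determinant alone. We know of no such assumption-free guarantee for the quadratic term or for $\log p(y)$.

Deterministic bounds (Titsias, 2009; Artemev et al., 2021) and methods based on leverage scores or sketching (El Alaoui and Mahoney, 2015; Avron et al., 2017) inspect every point. Guarantees for ridge regression under uniform sampling involve the coherence of the full design (Wang et al., 2018), which a subset does not reveal. Kong and Valiant (2018) estimate unexplained variance from few samples under distributional assumptions. They also prove a lower bound that is linear in the dimension for unrestricted covariances. One of our two hard instances adapts that idea.

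Several ingredients are borrowed:

- Subsampled optimal values are a classical source of lower bounds in stochastic programming (Mak et al., 1999).
- We turn them into confidence bounds by repetition and an inequality of Feige (2006), as he did for the average degree of a graph.
- Expected leverage under uniform sampling was controlled by Cohen et al. (2015). Our tail bound for it uses the forward and reverse martingales of Aden-Ali et al. (2023).
- Leverage-weighted leave-one-out errors appear in Forster and Warmuth (2002).
- Our notion of stability is related to the replacement breakdown point (Donoho and Huber, 1983) and to resilience (Steinhardt et al., 2018).

## 3 METHODOLOGY

This section describes the method and states the results. The proofs are in the appendix.

### 3.1 Intuition on the bounds

Let each point of a random block of size $m$ stand for $N/m$ points. Equivalently, lower the noise variance to $m/N$. Both $D$ and $Q$ are concave in the weights of the points, so the block underestimates them on average. For upper bounds, any function $f$ bounds $Q$ through (1), and its loss can be measured on fresh points.

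How fast the two sides meet depends on the following property.

**Definition 1.** Let $1/N\le\eta\le1$ and $\varepsilon>0$. An admissible dataset is *$(\eta,\varepsilon)$-stable* if replacing at most $\eta N$ of its points by arbitrary admissible points changes $\log p(y)$ by at most $\varepsilon N$.

Stability enters only the running time. The validity of the bounds does not depend on it.

### 3.2 Stopping strategy

Fix a failure probability $\delta\in(0,\frac12]$ and a relative error $r\in(0,\frac12]$. At stage $j=1,2,\dots$ set
$$m:=2^j,\qquad \Lambda:=\lceil6\log(9j/\delta)\rceil,\qquad B:=104\Lambda .$$
If $2Bm>N$, compute $D$ and $Q$ exactly, use them as both lower and upper bounds, and stop.

Otherwise draw $B$ blocks of $m$ indices and a validation sample of $Bm$ indices, all independently and uniformly from $\{1,\dots,N\}$. Compute the four bounds of Section 3.3, and put
$$\mathcal L:=-\tfrac12\big(N\log(2\pi\sigma^2)+\mathcal U_D+\mathcal U_Q\big),\qquad \mathcal U:=-\tfrac12\big(N\log(2\pi\sigma^2)+\mathcal L_D+\mathcal L_Q\big).$$
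As in ACGP, return $(\mathcal L+\mathcal U)/2$ once
$$\mathcal U-\mathcal L\le2r\min(|\mathcal U|,|\mathcal L|)\quad\text{and}\quad\operatorname{sign}\mathcal U=\operatorname{sign}\mathcal L. \tag{3}$$

### 3.3 Bounds on the log-marginal likelihood

For a function $g:\{1,\dots,N\}\to[0,b]$ with validation average $\bar g$, define
$$\operatorname{ucb}(g,b):=\bar g+\sqrt{c\bar g}+c,\qquad c:=\frac{2b\Lambda}{Bm}=\frac b{52m}.$$
For a statistic computed on each block, let $\operatorname{low}(\cdot)$ be $\frac m{m+1}$ times the $4\Lambda$-th smallest of its $B$ values.

#### 3.3.1 Bounds on the log-determinant

For a block $S$, let
$$\hat D:=\log\det\big(I+\tfrac NmG_{SS}\big),\qquad g_i:=\log\Big(1+G_{ii}-G_{iS}\big(G_{SS}+\tfrac mNI\big)^{-1}G_{Si}\Big).$$
The bounds are
$$\mathcal L_D:=\operatorname{low}(\hat D),\qquad \mathcal U_D:=\min_{\text{blocks}}\big\{\hat D+N\operatorname{ucb}\big(g,\log(1+\kappa)\big)\big\}.$$

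#### 3.3.2 Bounds on the quadratic term

For a block $S$, let $\hat Q:=y_S^\top(G_{SS}+\frac mNI)^{-1}y_S$. For $t\in\{1,\frac12,\frac14,\dots,\frac1m\}$, let $\hat f_t$ be the posterior mean of the block under noise variance $m/N+m\kappa t$. The bounds are
$$\mathcal L_Q:=\operatorname{low}(\hat Q),\qquad \mathcal U_Q:=\min_{\text{blocks},\,t}\big\{\|\hat f_t\|^2+N\operatorname{ucb}\big(\ell(\hat f_t),b(\hat f_t)\big)\big\}.$$
The added noise keeps $\|\hat f_t\|$ small, which limits the loss on unread points.

### 3.4 Validity of the bounds and of the stopping rule

We begin with the setting of ACGP.

**Theorem 2 (Bound in expectation).** *Let the data be i.i.d. with $\mathbb Ey^2<\infty$ and $\mathbb Ek(x,x)<\infty$, and let $n=N-s\ge2$. Then*
$$\mathbb E[Q\mid\mathcal F_s]\le Q_s+n\big(\mu+(n-1)\rho^\sharp\big).$$
*For every $s$ and $n$, the coefficient $n-1$ cannot be lowered, even with $\rho$ in place of $\rho^\sharp$. In particular, (2) fails for some i.i.d. data.*

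The new correction is at most twice the one in (2), and it is no larger if $v_1\ge2$ almost surely. Since $\rho^\sharp$ is estimated without bias from the same Cholesky entries as $\rho$, the monotonicity assumption can be dropped from ACGP at no computational cost.

Our main result concerns the bounds of Section 3.3. The dataset is fixed, and probabilities refer to the sampled indices.

**Theorem 3 (Main theorem).** *There is a universal constant $C$ such that the following holds for every admissible dataset.*

*(a) With probability at least $1-\delta$, simultaneously at all stages,*
$$\mathcal L_D\le D\le\mathcal U_D\qquad\text{and}\qquad\mathcal L_Q\le Q\le\mathcal U_Q .$$

*(b) If the dataset is $(\eta,\varepsilon)$-stable, then at any given stage with*
$$m\ge m_*:=480\,\frac{1+d+q/\varepsilon}{\eta},$$
*we have $\mathcal U-\mathcal L\le C\varepsilon N$ with probability at least $1-\delta$.*

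**Theorem 4 (Guaranteed precision).** *For every admissible dataset, the returned estimate satisfies*
$$\mathbb P\Big(\big|\log p(y)-\tfrac12(\mathcal L+\mathcal U)\big|>r\,|\log p(y)|\Big)\le\delta .$$
*If the dataset is $(\eta,\varepsilon)$-stable with $C\varepsilon N\le r|\log p(y)|$, then with probability at least $1-2\delta$ the algorithm reads $O\big(m_*\log\frac{\log m_*}{\delta}\big)$ points.*

### 3.5 Optimality

Consider any randomized rule that knows $N$, $\kappa$ and $Y$, and receives the dataset in uniformly random order. On reading a point, it sees the target and the kernel values among all points read so far. Call the rule *$\varepsilon$-correct* if, on every admissible dataset, its output is within $\varepsilon N$ of $\log p(y)$ with probability at least $7/8$.

**Theorem 5 (Lower bounds).**

*(a) On every admissible dataset that is not $(\eta,2\varepsilon)$-stable, every $\varepsilon$-correct rule reads more than $1/(4\eta)$ points with probability at least $1/2$.*

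*(b) Let $\kappa=Y=1$. For each $\beta\ge1$ there is $c_\beta>0$ with the following property. Let $d\in\mathbb N$, $\varepsilon\le c_\beta$ and $\eta\le c_\beta\varepsilon$, and let $N$ be large enough. For every $\beta\varepsilon$-correct rule there is an $(\eta,\varepsilon)$-stable dataset of effective dimension at most $d$ on which, with probability at least $1/2$, the rule reads more than*
$$c_\beta\,\frac{d+1/\varepsilon}{\eta}$$
*points.*

Stopping our algorithm when $\mathcal U-\mathcal L\le C\varepsilon N$, with $\delta=1/8$, gives a $C\varepsilon$-correct rule. It attains the bound in (b) up to a factor $O(\log\log m_*)$. The restriction on $\eta$ costs only a constant, because stability forces $\eta\le4\varepsilon$ here (Lemma 10).

### 3.6 Practical implementation

A stage performs $B(j+2)$ Cholesky decompositions of size $m$ and evaluates the resulting posteriors on the validation sample. Only kernel values are needed.

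Sampling with replacement can be simulated from a shuffled or i.i.d. stream. If $M$ points have been read, repeat a uniformly chosen one with probability $M/N$, and otherwise read the next. So the algorithm is a rule in the sense of Section 3.5.

The constants are conservative, and the method is more expensive per point than ACGP. It is meant for very large $N$.

## 4 EXAMPLES

### 4.1 A single point can matter

Take $\kappa=Y=1$, orthonormal $\phi_1,\dots,\phi_N$, and all targets equal to $1$. Then $Q=N/2$. Replace the last point by $\big(\sum_{i<N}\phi_i/\sqrt{N-1},\,0\big)$. On the span of the new target vector and the last coordinate, $K$ acts as $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. So $Q$ becomes $2(N-1)/3$, while $D$ changes by $O(1)$.

Until the new point is read, all posterior covariances vanish and the bounds of ACGP coincide. On the shuffled data, with a fixed block size, ACGP therefore stops with error $N/12+O(1)$ with probability tending to one. By Theorem 5(a), for large $N$ every $\frac1{25}$-correct rule reads more than $N/4$ points with probability at least $1/2$, on either dataset.

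The same sensitivity occurs for $k(x,x')=\exp(-\|x-x'\|^2/2)$. Take orthogonal inputs of length $\sqrt{\log N}$ and unit targets. Moving one input to the origin changes $Q/N$ from $\frac13+o(1)$ to $\frac25+o(1)$, as the corresponding $2\times2$ matrix tends to $\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$.

### 4.2 Signal plus noise

**Proposition 6.** *Fix any inputs with $\|\phi_i\|^2\le\kappa$. Let $y_i=\langle f_\star,\phi_i\rangle+\xi_i$ with independent centered $\xi_i$ and $|y_i|\le Y$. There is a constant $C_1$, depending only on $\kappa$, $Y$ and $\|f_\star\|$, with the following property. If $\varepsilon\le\frac12$ and $N\ge C_1\big(d+\log\frac1{\varepsilon\delta}\big)/\varepsilon$, then with probability at least $1-\delta$ the dataset is $(\eta,\varepsilon)$-stable for $\eta=\varepsilon/(C_1\log\frac1\varepsilon)$.*

On such data, accuracy $\varepsilon N$ is certified after $d/\varepsilon+1/\varepsilon^2$ points, up to constants and logarithms of $d$, $1/\varepsilon$ and $1/\delta$. For the squared exponential kernel on a fixed compact domain, $d\le D$ is polylogarithmic in $N$ (Srinivas et al., 2010), and so is the subset size.

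## 5 CONCLUSIONS

Early stopping for the marginal likelihood can be certified from bounds on the kernel and the targets alone. The required subset size is governed by the effective dimension and by stability. We have not determined the optimal dependence on $\delta$, or whether the doubly logarithmic factor is needed. Our lower bounds concern rules that see the inputs only through kernel values, and a rule that exploits the geometry of a particular kernel might stop earlier.

### References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Artemev, A., Burt, D., van der Wilk, M. (2021). Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. *ICML*.
- Avron, H., Clarkson, K., Woodruff, D. (2017). Sharper bounds for regularized data fitting. *APPROX/RANDOM*.
- Bartels, S., Stensbo-Smidt, K., Moreno-Muñoz, P., Boomsma, W., Frellsen, J., Hauberg, S. (2023a). Adaptive Cholesky Gaussian processes. *AISTATS*.
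- Bartels, S., Boomsma, W., Frellsen, J., Garreau, D. (2023b). Kernel-matrix determinant estimates from stopped Cholesky decomposition. *JMLR* 24(71).
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Donoho, D., Huber, P. (1983). The notion of breakdown point. *A Festschrift for Erich L. Lehmann*.
- El Alaoui, A., Mahoney, M. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35.
- Forster, J., Warmuth, M. (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.* 64.
- Hsu, D., Kakade, S., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
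- Mak, W.-K., Morton, D., Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24.
- Nie, Z., Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Steinhardt, J., Charikar, M., Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.
- Wang, S., Gittens, A., Mahoney, M. (2018). Sketched ridge regression: optimization perspective, statistical perspective, and model averaging. *JMLR* 18.

## A NOTATION AND TOOLS

Operators act on the span of the features. For weights $w\in[0,\infty)^N$, set
$$A(w):=I+\sum_iw_i\phi_i\phi_i^\top,\qquad D(w):=\log\det A(w),\qquad Q(w):=\min_f\Big\{\|f\|^2+\sum_iw_i\ell_i(f)\Big\}.$$
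Both $D(w)$ and $Q(w)$ are concave and nondecreasing, and they equal $D$ and $Q$ at $w=\mathbf 1$. Put $A:=A(\mathbf 1)$ and $h_i:=\phi_i^\top A^{-1}\phi_i$. Then $\sum_ih_i=d\le D$.

Let $\omega:=N/m$, which is at least $1$ at every stage that samples. A block $I_1,\dots,I_m$ defines the weights $\hat w_i:=\omega\,\#\{l:I_l=i\}$. By the Woodbury identity and the determinant lemma,
$$\hat D=D(\hat w),\qquad\hat Q=Q(\hat w),\qquad g_i=\log\big(1+\phi_i^\top A(\hat w)^{-1}\phi_i\big).$$
We also use
$$A_l:=I+\omega\sum_{l'\le l}\phi_{I_{l'}}\phi_{I_{l'}}^\top,\qquad u_i:=\omega\,\phi_i^\top A_{m-1}^{-1}\phi_i,\qquad a:=\frac1N\sum_i\frac{u_i}{1+u_i}.$$

Let $f_t$ minimize
$$J_t(f):=\frac1N\sum_i\ell_i(f)+\Big(\frac1N+\kappa t\Big)\|f\|^2 .$$
Then $J_0(f_0)=q$. The function $\hat f_t$ minimizes the same expression with the block average in place of the dataset average.

**Feige's inequality** (Feige, 2006). If $X_1,\dots,X_m\ge0$ are independent with common mean $\nu$, then $\mathbb P(\sum_lX_l\le(m+1)\nu)\ge1/13$. The sharp constant $1/e$ is now known (see Nie and Wei, 2026), and would allow a smaller $B$.

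**Validation bounds.** Let $g$ take values in $[0,b]$, be independent of the validation sample, and have dataset average $\nu$. By the Chernoff and Bernstein inequalities, each of $\bar g\ge\nu-\sqrt{c\nu}$ and $\bar g\le\nu+\sqrt{c\nu}+c$ fails with probability at most $e^{-\Lambda}$. They imply, respectively,
$$\nu\le\operatorname{ucb}(g,b)\qquad\text{and}\qquad\operatorname{ucb}(g,b)\le\nu+2\sqrt{c\nu}+3c. \tag{4}$$

**Standing conditions.** In the proof of Theorem 3(b) and in Lemmas 7 to 10, the dataset is $(\eta,\varepsilon)$-stable and $m\ge m_*$. We round $\eta$ down so that $\eta N$ is an integer. This loses at most a factor $2$, so
$$m\eta\ge240\,(1+d+q/\varepsilon). \tag{5}$$

## B MAIN THEOREM

**Proof of Theorem 3(a).** A stage that computes exactly needs no proof. Otherwise, evaluate the objective of $Q(\hat w)$ at $f_0$, and use the tangent of $D(w)$ at $\mathbf 1$:
$$\hat Q\le\frac1m\sum_l\big(\|f_0\|^2+N\ell_{I_l}(f_0)\big),\qquad\hat D\le\frac1m\sum_l\big(D-d+Nh_{I_l}\big). \tag{6}$$
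The summands are i.i.d. and nonnegative, with means $Q$ and $D$. By Feige's inequality, the number of blocks with $\frac m{m+1}\hat Q\le Q$ is binomial with mean at least $8\Lambda$. By the Chernoff bound it is below $4\Lambda$ with probability at most $e^{-\Lambda}$. Hence $\mathbb P(\mathcal L_Q>Q)\le e^{-\Lambda}$, and likewise for $\mathcal L_D$.

For every block, monotonicity and Hadamard's inequality give
$$D\le D(\hat w+\mathbf 1)=\hat D+\log\det\Big(I+\big[\phi_i^\top A(\hat w)^{-1}\phi_{i'}\big]_{i,i'}\Big)\le\hat D+\sum_ig_i. \tag{7}$$
By (1), (7) and (4), each candidate in the minima defining $\mathcal U_D$ and $\mathcal U_Q$ is an upper bound except with probability $e^{-\Lambda}$.

There are $B(j+2)$ candidates. Using $\Lambda\le e^{\Lambda/2}$, stage $j$ fails with probability at most
$$\big(2+104\Lambda(j+2)\big)e^{-\Lambda}\le314\,j\,e^{-\Lambda/2}\le\frac{\delta}{2j^2}.$$
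These terms sum to less than $\delta$. ∎

**Proof of Theorem 3(b).** *Lower bounds.* By Lemmas 7 and 8 and Markov's inequality, a block has $\hat Q<Q-104\cdot29\,\varepsilon N$ with probability at most $1/104$, and the same holds for $\hat D$. In each case, the probability of at least $4\Lambda$ such blocks is at most $(e^3/4^4)^\Lambda\le e^{-\Lambda}$.

The factor $\frac m{m+1}$ costs at most $Q/m\le\varepsilon N$ and $D/m\le N\log(1+\kappa)/m\le\varepsilon N$, by (5) and Lemma 10(ii). So $D-\mathcal L_D$ and $Q-\mathcal L_Q$ are at most $O(\varepsilon N)$.

*Upper bound on $D$.* By Lemma 7 and Markov's inequality, except with probability $2^{-B}$ some block has $(\hat D-D)_++\sum_ig_i\le8\varepsilon N$. Apply (4) to the first such block. Here $\nu\le8\varepsilon$ and $c\le\varepsilon$, so $\mathcal U_D\le D+O(\varepsilon N)$.

*Upper bound on $Q$.* By (5), the grid contains a value $t\in(\eta/2,\eta]$. By Lemma 9, except with probability $2^{-B}$ some block has $J_t(\hat f_t)\le q+24\varepsilon$. Lemma 10(iv) then gives $b(\hat f_t)\le112\varepsilon/\eta$.

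Apply (4) to the first such block. Here $\nu\le q+24\varepsilon$, and $c\le\varepsilon^2/(q+\varepsilon)$ by (5). So
$$\mathcal U_Q\le N\big(J_0(\hat f_t)+2\sqrt{c\nu}+3c\big)\le Q+O(\varepsilon N).$$

The total failure probability is at most $6e^{-\Lambda}\le\delta$. ∎

**Proof of Theorem 4.** On the event of Theorem 3(a), $\log p(y)\in[\mathcal L,\mathcal U]$ at every stage. Under (3), the error of the midpoint is at most $(\mathcal U-\mathcal L)/2\le r\min(|\mathcal U|,|\mathcal L|)\le r|\log p(y)|$.

For the second claim, suppose also that Theorem 3(b) holds at the first stage with $m\ge m_*$. Then $\mathcal U-\mathcal L\le r|\log p(y)|$. Both bounds therefore have the sign of $\log p(y)$ and at least half its absolute value, so (3) holds. The stages up to this one read $O(Bm)$ points in total, including the case where one of them computes exactly. ∎

## C PROOF FOR THE BOUNDS ON THE DETERMINANT

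**Lemma 7.** $\ \mathbb E(\hat D-D)_+\le\mathbb E(D-\hat D)_+\le\mathbb E\sum_ig_i\le2\varepsilon N.$

*Proof.* The first inequality holds because $\mathbb E\hat D\le D$ by (6). The second is (7).

For the third, $A(\hat w)\succeq A_{m-1}\succeq I$ and $\omega\ge1$ give $g_i\le\log(1+\min(\kappa,u_i))$. The function $(1+u)\log(1+u)/u$ is increasing and $\kappa\ge1$, so
$$g_i\le2\log(1+\kappa)\frac{u_i}{1+u_i}.$$
Lemma 11 and Jensen's inequality give $\mathbb Ea\le40d/m$. With Lemma 10(ii) and (5), $\mathbb E\sum_ig_i\le320\,\varepsilon Nd/(m\eta)\le2\varepsilon N$. ∎

## D PROOF FOR THE LOWER BOUND ON THE QUADRATIC FORM

The idea is that a block does, on average, no better than the full dataset with a small fraction deleted.

**Lemma 8.** $\ \mathbb E(Q-\hat Q)_+\le29\varepsilon N.$

*Proof.* Let $\hat f$ attain $Q(\hat w)$, and let $f^-$ minimize $\|f\|^2+\omega\sum_{l<m}\ell_{I_l}(f)$. By exchangeability,
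$$\mathbb E\hat Q=\mathbb EX,\qquad X:=\|\hat f\|^2+N\ell_{I_m}(\hat f)\ge0 .$$
If $I_m=i$, the rank-one update reads
$$\Delta:=\hat f-f^-=\frac{\omega\,(y_i-\langle f^-,\phi_i\rangle)}{1+u_i}A_{m-1}^{-1}\phi_i .$$
Consequently,
$$\ell_i(\hat f)=\frac{\ell_i(f^-)}{(1+u_i)^2},\qquad\|\Delta\|^2\le\Delta^\top A_{m-1}\Delta=\frac{\omega u_i\,\ell_i(f^-)}{(1+u_i)^2}.$$
Young's inequality gives $\|\hat f\|^2\ge\frac m{m+1}\|f^-\|^2-m\|\Delta\|^2$. Since $m\omega=N$,
$$X\ge\frac m{m+1}\|f^-\|^2+N\frac{1-u_i}{(1+u_i)^2}\ell_i(f^-).$$
We use this bound when $u_i\le1$, and $X\ge0$ otherwise. At most $2aN$ indices have $u_i>1$.

The weights $w_i:=(1-u_i)_+/(1+u_i)^2$ lie in $[0,1]$ and satisfy $1-w_i\le3u_i/(1+u_i)$. Hence $\sum_i(1-w_i)\le3aN$. On the event $a\le\eta/3$,
$$\begin{aligned}
\mathbb E[X\mid I_1,\dots,I_{m-1}]&\ge\tfrac m{m+1}(1-2a)\|f^-\|^2+\sum_iw_i\ell_i(f^-)&&\text{(average over }i)\\
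&\ge\tfrac m{m+1}(1-2a)\,Q(w)&&\text{(definition of }Q(w))\\
&\ge Q-2\varepsilon N-(\tfrac1m+\eta)Q&&\text{(Lemma 10(i))}.
\end{aligned}$$
By Lemma 11 and (5),
$$\mathbb P(a>\eta/3)\le e^{5d-m\eta/24}\le e^{-m\eta/48}\le\frac{48}{m\eta}.$$
Also $\eta Q\le\eta Y^2N\le4\varepsilon N$ by Lemma 10(ii). Therefore
$$\mathbb E\hat Q\ge Q-6\varepsilon N-\frac{49Q}{m\eta}\ge Q-7\varepsilon N. \tag{8}$$

For the upper deviation, evaluate the objective of $Q(\hat w)$ at $f_\eta$. Lemma 10 gives $J_0(f_\eta)\le q+20\varepsilon$ and $b(f_\eta)\le48\varepsilon/\eta$. By (5), the block average of $\ell(f_\eta)$ has variance at most $48\varepsilon(q+20\varepsilon)/(m\eta)\le4\varepsilon^2$. Hence $\mathbb E(\hat Q-Q)_+\le22\varepsilon N$.

Finally, $\mathbb E(Q-\hat Q)_+=\mathbb E(\hat Q-Q)_++Q-\mathbb E\hat Q$, and (8) completes the proof. ∎

## E PROOFS FOR THE UPPER BOUNDS ON THE QUADRATIC FORM

**Lemma 9.** *For $t\in(\eta/2,\eta]$, a block satisfies $J_t(\hat f_t)\le q+24\varepsilon$ with probability at least $1/2$.*

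*Proof.* Put $\lambda:=1/N+\kappa t$ and $H:=\lambda I+\frac1N\sum_i\phi_i\phi_i^\top$. Let $\hat H$ be the same matrix with the block average. The numbers $p_i:=\phi_i^\top H^{-1}\phi_i$ satisfy $p_i\le\min(1/t,Nh_i)$, and (5) gives $mt\ge120d$. So
$$\mathbb E\big\|H^{-1/2}\hat HH^{-1/2}-I\big\|_F^2\le\frac1{mN}\sum_ip_i^2\le\frac d{mt}\le\frac1{120}.$$
Thus $\hat H\succeq H/2$ except with probability $1/30$.

We have $\hat f_t-f_t=\hat H^{-1}z$, where
$$z:=\frac1m\sum_l\big(y_{I_l}-\langle f_t,\phi_{I_l}\rangle\big)\phi_{I_l}-\lambda f_t .$$
The optimality of $f_t$ means $\mathbb Ez=0$. By Lemma 10(iii) and (iv),
$$\mathbb E\,z^\top H^{-1}z\le\frac1{mN}\sum_i\ell_i(f_t)p_i\le\frac{b(f_t)\,d}m\le\frac{48\varepsilon d}{mt}\le0.4\,\varepsilon .$$
So $z^\top H^{-1}z\le\varepsilon$ except with probability $0.4$. On both events,
$$J_t(\hat f_t)-J_t(f_t)=\|H^{1/2}\hat H^{-1}z\|^2\le4z^\top H^{-1}z\le4\varepsilon .$$
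Lemma 10(iii) completes the proof. ∎

**Proof of Theorem 2.** All expectations are conditional on $\mathcal F_s$. Let $\Sigma:=I+[k_s(x_i,x_j)]_{i,j\le n}$. Block inversion gives $Q=Q_s+e^\top\Sigma^{-1}e$. The moment conditions give $\mathbb Ee_1^2<\infty$, and the entries of $\Sigma^{-1}$ are bounded by $1$. By symmetry,
$$\mathbb E\,e^\top\Sigma^{-1}e=n\,\mathbb E\big[e_1^2(\Sigma^{-1})_{11}\big]+n(n-1)\,\mathbb E\big[e_1e_2(\Sigma^{-1})_{12}\big].$$

*The second term is nonpositive.* Condition also on $x_3,\dots,x_n$. Let $\tilde k$ be the posterior kernel given these and the first $s$ inputs, and put $\tilde v(x):=1+\tilde k(x,x)$. Inverting the $2\times2$ Schur complement gives $(\Sigma^{-1})_{12}=-W(x_1,x_2)$, where
$$W(x,x'):=\frac{\tilde k(x,x')}{\tilde v(x)\tilde v(x')-\tilde k(x,x')^2}=\sum_{l\ge0}\frac{\tilde k(x,x')^{2l+1}}{\tilde v(x)^{l+1}\tilde v(x')^{l+1}} .$$
By the Schur product theorem, the bounded kernel $W$ is positive semidefinite. The pairs $(x_1,e_1)$ and $(x_2,e_2)$ are still i.i.d. For $T$ independent copies,
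$$0\le\mathbb E\sum_{i,j\le T}e_ie_jW(x_i,x_j)=T\,\mathbb E\big[e_1^2W(x_1,x_1)\big]+T(T-1)\,\mathbb E\big[e_1e_2W(x_1,x_2)\big].$$
Letting $T\to\infty$ shows that $\mathbb E[e_1e_2W(x_1,x_2)]\ge0$.

*The first term.* Let $z:=(k_s(x_1,x_j))_{j\ge2}$, and let $\Sigma'$ be the Schur complement of the entry $v_1$ in $\Sigma$. It is the identity plus a posterior covariance matrix, so $\Sigma'\succeq I$. Hence
$$(\Sigma^{-1})_{11}=\frac1{v_1}+\frac{z^\top(\Sigma')^{-1}z}{v_1^2}\le\frac1{v_1}+\frac{\|z\|^2}{v_1^2}.$$
Multiplying by $e_1^2$ and taking expectations proves the bound.

*Sharpness.* Take a constant kernel $k\equiv\tau$ and independent uniform targets in $\{\pm1\}$. Then $k_s\equiv t:=\tau/(1+s\tau)$, and the posterior mean is a constant $\theta$ with $|\theta|\le st$. From $\Sigma^{-1}=I-\frac t{1+nt}\mathbf 1\mathbf 1^\top$,
$$\mathbb E\,e^\top\Sigma^{-1}e-n\mu=n(n-1)\frac{t\,(t-\theta^2)}{(1+t)(1+nt)} .$$
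As $\tau\to0$, this is $n(n-1)t^2(1+o(1))$, while $\rho$ and $\rho^\sharp$ both equal $t^2(1+o(1))$. ∎

## F PROOF OF OPTIMALITY

**Proof of Theorem 5(a).** Take a second dataset that differs in at most $\eta N$ points and whose log-marginal likelihood differs by more than $2\varepsilon N$. Run the rule on both with the same order and the same randomness. With probability at least $3/4$ both outputs are correct. They then differ, so a replaced point was read. The probability that one occurs among the first $\lfloor1/(4\eta)\rfloor$ points is at most $1/4$. ∎

**Proof of Theorem 5(b).** Throughout, $c_\beta$ is small enough.

*Reduction.* For a law $P$ on admissible points in a fixed finite dimension, let $q_P:=\min_f\mathbb E_P(y-\langle f,\phi\rangle)^2$. For an i.i.d. dataset, $D/N\to0$ and $Q/N\to q_P$ almost surely. We construct laws $P_0,P_1$ and a number $M$ such that:

1. $|q_{P_0}-q_{P_1}|>4\beta\varepsilon$;
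2. the observations in the first $M$ reads have total variation distance at most $1/8$;
3. a dataset drawn from $P_0$ is $(\eta,\varepsilon)$-stable with probability tending to one.

Let $E$ be the event that the rule stops within $M$ reads, with an output closer to the value of $\log p(y)$ predicted by $q_{P_0}$ than to the one predicted by $q_{P_1}$. Property 1 gives $P_1(E)\le\frac18+o(1)$. Property 2 then gives $P_0(E)\le\frac14+o(1)$. So under $P_0$ the rule stops within $M$ reads with probability at most $\frac38+o(1)$, uniformly over rules. By property 3, this probability is at most $\frac12$ on some stable dataset.

*The family.* Features lie in $\mathbb R\times\mathbb R^n$. With probability $1-p$ a point is *common*, with $\phi=(\alpha,0)$ and $y=1$. With probability $p\le\frac18$ it is *rare*, with $\phi=(\xi,x)/\sqrt2$ and $y=0$. Here $\xi$ is a uniform sign and $\|x\|\le1$. If $x$ is independent of $\xi$, minimizing a scalar quadratic gives
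$$q_P=\Big(\frac1{1-p}+\frac{2\alpha^2}p\Big)^{-1},\qquad\|f_P\|^2\le\frac{2q_P}p,$$
where $f_P$ is the minimizer.

Suppose that, for large $N$, deleting any $\eta N$ points removes at most a fraction $\vartheta$ of $\sum_i\ell_i(f)$, for every $f$. Replacing $\eta N$ points then has these effects:

- It lowers $Q$ by at most $\vartheta Q$.
- It raises $Q$ by at most $\eta N(1+\|f_P\|)^2+o(N)$, by evaluating (1) at $f_P$.
- It changes $D$ by at most $\eta N\log2$.

So $(D+Q)/N$ changes by at most $3\eta+q_P\max(\vartheta,4\eta/p)+o(1)$. Since $\eta\le\varepsilon/4$, property 3 holds whenever
$$q_{P_0}\max(\vartheta,4\eta/p)\le\varepsilon. \tag{9}$$

*Case $d\le1/\varepsilon$.* Take $n=0$, so that the kernel matrix has rank one. For $P_0$, let $p=4\eta/\varepsilon$ and $\alpha^2=p/2$. Then $q_{P_0}\in[\frac13,\frac12]$. Points of the same type have equal loss, and for large $N$ each type has at least $pN/2$ points. So we can take $\vartheta=2\eta/p$, and (9) holds.

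For $P_1$, keep $\alpha$ and use $p':=(1+\gamma)p$ with $\gamma:=150\beta\varepsilon\le1$. Then
$$\frac1{q_{P_0}}-\frac1{q_{P_1}}=\frac\gamma{1+\gamma}-\frac{p\gamma}{(1-p)(1-p')}\ge\frac\gamma4 .$$
Hence $q_{P_1}-q_{P_0}\ge\gamma/36>4\beta\varepsilon$. Moreover $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2p\gamma^2$. By Pinsker's inequality, property 2 holds for $M=\lfloor1/(64p\gamma^2)\rfloor$, which is of order $1/(\beta^2\varepsilon\eta)$.

*Case $d>1/\varepsilon$.* Take $n=d-1$ and $p=225\beta^2\eta$. Under $P_0$, let $x$ be uniform on the unit sphere of $\mathbb R^n$ and independent of $\xi$. Choose $\alpha>0$ so that $q_{P_0}=5\beta\varepsilon$. This is admissible, since $\alpha^2\le p/(10\beta\varepsilon)\le1$.

Rare features have a nonsingular covariance and satisfy $\mathbb E\langle f,\phi\rangle^4\le3(\mathbb E\langle f,\phi\rangle^2)^2$. By the law of large numbers, for large $N$ their empirical moments satisfy this for all $f$, with $4$ in place of $3$. By Cauchy–Schwarz, deleting a fraction $2\eta/p$ of the rare points removes at most a fraction $\sqrt{8\eta/p}$ of their loss. So we can take $\vartheta=3\sqrt{\eta/p}=1/(5\beta)$, and (9) holds.

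Under $P_1$, let $x=(\sqrt{1-\zeta^2}\,x',\,\zeta\xi)$. Here $\zeta>0$ is small, and $x'$ is uniform on the unit sphere of $\mathbb R^{n-1}$ and independent of $\xi$. The vector $f=\alpha^{-1}(1,0,\dots,0,-1/\zeta)$ fits every point exactly. So $q_{P_1}=0$, and property 1 holds.

For property 2, condition on the types and signs, whose law is the same under $P_0$ and $P_1$. The observations are then determined by the Gram matrix of the $T$ rare vectors $x$. For $M=\lfloor n/(3200p)\rfloor$, Markov's inequality gives $T\le n/100$ except with probability $1/32$.

For such $T$, the off-diagonal Gram entries of the vectors $x'$ have a joint density. The entries under $P_1$ are their image under an affine map that tends to the identity as $\zeta\to0$. For small $\zeta$ we may therefore replace $x$ by $x'$ at a cost of $1/32$ in total variation.

It remains to compare Gram matrices of $T$ uniform unit vectors in dimensions $n$ and $n-1$. They arise by normalizing $T\times T$ Wishart matrices with $n$ and $n-1$ degrees of freedom, whose density ratio is proportional to $\det^{1/2}$. Under the second law, Bartlett's decomposition writes the determinant as a product of independent $\chi^2_l$ variables, $n-T\le l\le n-1$. The Gaussian Poincaré inequality gives $(\mathbb E\chi_l)^2\ge l-1$. So the $\chi^2$-divergence is at most
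$$\prod_{l=n-T}^{n-1}\frac l{l-1}-1=\frac T{n-T-1}\le\frac1{64},$$
and the total variation distance is at most $1/16$.

The three contributions sum to $1/8$, and $M$ is of order $d/(\beta^2\eta)$. ∎

## G UTILITY PROOFS

**Lemma 10 (Consequences of stability).**

*(i) If $w\in[0,1]^N$ and $\sum_i(1-w_i)\le\eta N$, then $Q(w)\ge Q-2\varepsilon N$.*

*(ii) $\eta\log(1+\kappa)\le4\varepsilon$ and $\eta Y^2\le4\varepsilon$.*

*(iii) $J_t(f_t)\le q+20\varepsilon$ for $0\le t\le\eta$.*

*(iv) If $0<t\le\eta$ and $J_t(f)\le q+c'\varepsilon$, then $b(f)\le(8+2c')\varepsilon/t$.*

*Proof.* (i) Deleting a point is the same as replacing it by $(0,0)$. Deletion increases neither $D$ nor $Q$, and stability limits the decrease of their sum to $2\varepsilon N$. This proves the claim for $w\in\{0,1\}^N$. Since $\eta N$ is an integer, all vertices of the polytope of allowed weights have this form. Concavity gives the general case.

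(ii) Delete a set $V$ of $\eta N$ points, and let $Q^-$ be the resulting quadratic term. By stability, filling the gaps with any admissible points increases $D+Q$ by at most $4\varepsilon N$. Neither term decreases, so each increases by at most $4\varepsilon N$.

Fill the gaps with features of squared norm $\kappa$ that are orthogonal to each other and to the rest. This increases $D$ by $\eta N\log(1+\kappa)$. Filling them with $(0,Y)$ increases $Q$ by $\eta NY^2$.

(iii) Let $f$ minimize $(1+\kappa\eta N)\|f\|^2+\sum_{i\notin V}\ell_i(f)$, with value $Q'$. Fill the gaps with copies of $(\sqrt\kappa\,v,0)$, where $v$ is a unit vector with $f=\|f\|v$. At $f$, the objective (1) of this dataset has value $Q'$ and zero gradient. So $Q'$ is its quadratic term, and $Q'\le Q^-+4\varepsilon N$.

On the other hand $Q'\ge Q^-+\kappa\eta N\|f\|^2$, so $\kappa\eta\|f\|^2\le4\varepsilon$. With (ii),
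$$\sum_{i\in V}\ell_i(f)\le2\eta N\big(Y^2+\kappa\|f\|^2\big)\le16\varepsilon N .$$
Thus $NJ_\eta(f)\le Q'+16\varepsilon N\le Q+20\varepsilon N$. Finally, $J_t\le J_\eta$ for $t\le\eta$.

(iv) Since $J_0(f)\ge q$, we have $\kappa t\|f\|^2\le c'\varepsilon$. Combine $b(f)\le2Y^2+2\kappa\|f\|^2$ with (ii). ∎

**Lemma 11 (Leverage of an unread point).** *For every dataset and every even $m$, $\ \mathbb Ee^{ma/8}\le e^{5d}$.*

*Proof.* Define
$$z_l:=\omega\,\phi_{I_l}^\top A_l^{-1}\phi_{I_l}\in[0,1],\qquad a_l:=\mathbb E[z_l\mid I_1,\dots,I_{l-1}],\qquad d_l:=\operatorname{tr}(I-A_l^{-1}),$$
and $Z:=\sum_{l>m/2}z_l$. By the Sherman–Morrison formula, $z_l=u/(1+u)$ with $u=\omega\,\phi_{I_l}^\top A_{l-1}^{-1}\phi_{I_l}$. Hence $a_l$ is nonincreasing in $l$, and $a_m=a$.

*Forward step.* On $[0,1]$ we have $e^{-z}\le1-z/2$. Successive conditioning gives $\mathbb E\exp\big(\frac12\sum_{l>m/2}a_l-Z\big)\le1$. The sum is at least $ma/2$, so Cauchy–Schwarz yields
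$$\mathbb Ee^{ma/8}\le(\mathbb Ee^Z)^{1/2}.$$

*Reverse step.* Let $\mathcal G_l$ be generated by the multiset $\{I_1,\dots,I_l\}$ and by $I_{l+1},\dots,I_m$. These $\sigma$-algebras decrease in $l$, and $d_m,z_{l+1},\dots,z_m$ are $\mathcal G_l$-measurable. By exchangeability, $\mathbb E[z_l\mid\mathcal G_l]=d_l/l\le2d_m/m$ for $l>m/2$.

Use $e^z\le1+2z$ on $[0,1]$, and condition on $\mathcal G_{m/2+1},\dots,\mathcal G_m$ in turn. This gives $\mathbb Ee^Z\le\mathbb Ee^{2d_m}$.

*The dimension of the block.* The map $X\mapsto\operatorname{tr}(I-X^{-1})$ is concave. Its tangent at $A$, together with $A^{-2}\preceq A^{-1}$, gives
$$\operatorname{tr}\big(I-A(w)^{-1}\big)\le d+\sum_iw_ih_i .$$
Apply this to the draws with $\omega h_{I_l}\le1$. Each other draw is a rank-one update, which raises the trace by at most $1$. So
$$d_m\le d+\sum_l\min(1,\omega h_{I_l}).$$
The summands are independent, lie in $[0,1]$, and have total mean at most $d$. Since $e^{2z}\le1+7z$ on $[0,1]$, we get $\mathbb Ee^{2d_m}\le e^{9d}$. The three steps together prove the claim. ∎

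**Proof of Proposition 6.** Put $n_0:=\lfloor\eta N\rfloor\ge1$. Fix a set of $n_0$ points to be replaced, and let $T$ be its complement. Both before and after the replacement, the log-determinant lies between $D(\mathbf 1_T)$ and $D(\mathbf 1_T)+n_0\log(1+\kappa)$. The quadratic term lies between $Q(\mathbf 1_T)$ and $\|f_\star\|^2+\|\xi_T\|^2+n_0b(f_\star)$.

Substitute $f=f_\star+f'$ in $Q(\mathbf 1_T)$, and use $\|f\|^2\ge\frac12\|f'\|^2-\|f_\star\|^2$. This gives
$$Q(\mathbf 1_T)\ge\|\xi_T\|^2-\xi_T^\top H_T\xi_T-\|f_\star\|^2,\qquad H_T:=2G_{TT}(I+2G_{TT})^{-1}.$$
Here $0\preceq H_T\preceq I$, and $\operatorname{tr}H_T\le2d$ by eigenvalue interlacing.

By Hoeffding's lemma, $\xi_T$ is subgaussian with variance proxy $Y^2$. For such a vector and $H\succeq0$, Hsu et al. (2012) show that, except with probability $e^{-x}$,
$$\xi_T^\top H\xi_T\le Y^2\Big(\operatorname{tr}H+2\sqrt{x\operatorname{tr}H^2}+2x\|H\|\Big).$$
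For $H=H_T$, the right side is at most $Y^2(4d+3x)$.

Take $x=n_0\log(eN/n_0)+\log(1/\delta)$ and a union bound over $T$. With probability at least $1-\delta$, every replacement then changes $\log p(y)$ by at most
$$C_0\big(\eta N\log(e/\eta)+d+\log(1/\delta)\big),$$
where $C_0$ depends only on $\kappa$, $Y$ and $\|f_\star\|$. For $C_1$ large enough, this is at most $\varepsilon N$. ∎
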